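\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{On the exact range of the functional limit theorem for trend derivatives in repeated time series with subordinated long-range dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous inference on the trend of repeated time series rests on a functional central limit theorem. Under long memory this theorem has been available only under restrictive sufficient conditions. We consider unevenly spaced series whose errors are subordinated to a Gaussian long memory process, with any Hermite rank and only two moments. Under a mild side condition, we give necessary and sufficient conditions for weak convergence of the kernel estimator of the trend and its derivatives. A clipped estimator is shown to need only one of these conditions. The resulting bound on the number of series is exact, including its logarithmic factor: for Gaussian errors, no estimator satisfies the limit theorem uniformly in the trend beyond it.
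\end{abstract}

\section{Introduction}
A sample of functional data consists of independent copies $X_1,\dots,X_n$ of a random curve $X(t)=\mu(t)+\sum_l\xi_l\phi_l(t)$, $t\in[0,1]$; see Ramsay and Silverman (2005). If smooth curves are seen in full, the average of their $v$th derivatives satisfies a central limit theorem in $C[0,1]$. Actual data are noisy values at about $N$ time points per curve, and they must be smoothed with some bandwidth $b$. One would like to know for which $n$, $N$ and $b$ the same limit is recovered.

For weakly dependent errors, good sufficient conditions are known. Degras (2011) treats $v=0$ and Gaussian errors whose covariance matrix has bounded eigenvalues, assuming $Nb/\log N\to\infty$. Berger, Hermann and Holzmann (2023) and Berger and Holzmann (2025) obtain minimax rates and limit theorems for independent sub-Gaussian errors on a common grid. In one dimension, the limit theorem for derivatives requires $Nb^{2v+1}\ge c(\log N)^{1+\delta}$ with $\delta>1$. Cai and Hu (2024) study the passage from sparse to dense designs by Gaussian approximation.

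These results do not cover long memory. For a single series, kernel smoothing under long memory is studied by Hall and Hart (1990), Cs\"org\H{o} and Mielniczuk (1995) and Men\'endez, Ghosh and Beran (2010). For repeated series, Beran and Liu (2014) prove a functional limit theorem for equidistant Gaussian errors with memory parameter $d$. For a twice differentiable trend it requires $n=o(N^{4(1-2d)/(3-2d)})$. Liu and Houwing-Duistermaat (2018), cited below as LH, extend this to derivatives, uneven designs and subordinated errors. Their Theorem 2 is the closest earlier result that we know of.

The aim of this paper is to replace its sufficient condition by exact ones. For the linear estimator we identify three obstacles to convergence: Gaussian fluctuations of the smoothed noise, a large excursion of one series, and one large error. Under a side condition on the tails, convergence holds if and only if all three are absent. A clipped estimator removes the last two obstacles, and for Gaussian errors no estimator removes the first. In the example above, the exact range is
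$$n=o\left(N^4(\log N)^{-4/(1-2d)}\right).$$
For $d=0.4$, the earlier $N^{4/11}$ thus becomes $N^4/(\log N)^{20}$.

Section 2 introduces the model and the estimators. Section 3 contains the results, and Section 4 some final remarks. All proofs are in the Appendix.

\section{Definitions}
\subsection{The model}
Series $i$ is recorded at integer times $0<T_{i1}<\dots<T_{iN_i}\le T$. Put $t_{ij}=T_{ij}/T$, $t_{i0}=0$ and $\Delta_{ij}=t_{ij}-t_{i,j-1}$. The observations are
\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=G(Z_i(T_{ij}),t_{ij}),
\end{equation}
with the following components.
\begin{itemize}
\item $X_i=\mu+X_i^\circ$, where the $X_i^\circ$ are independent copies of a fixed centred process $X^\circ$.
\item The $Z_i$ are independent copies of a stationary Gaussian sequence $Z$ with mean zero, variance one and autocovariance $\gamma$. They are independent of the curves.
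\item $G(\cdot,t)=\sum_{r\ge q}c_r(t)H_r$, where $q\ge1$ is the Hermite rank and the $H_r$ are the \emph{orthonormal} Hermite polynomials.
\end{itemize}
The design and the bandwidth depend on $n$. All limits are taken as $n\to\infty$.

\subsection{The estimation}
Fix an integer $v\ge0$ and a real smoothness $k>v$, and let $k_0=\lceil k\rceil-1$. Let $K$ be Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. We use the local polynomial form of the Priestley--Chao estimator, which is also valid at the boundary. With $x_{ij}=(t_{ij}-t)/b$ and $u(x)=(1,x,\dots,x^{k_0})^\top$, set
$$\Gamma_i(t)=\sum_j\frac{\Delta_{ij}}bK(x_{ij})u(x_{ij})u(x_{ij})^\top,\qquad
g_{ij}(t)=v!\,K(x_{ij})\,e_v^\top\Gamma_i(t)^{-1}u(x_{ij}),$$
where $e_v$ selects the coordinate of $x^v$. With $w_{ij}(t)=\Delta_{ij}b^{-v-1}g_{ij}(t)$, the linear estimator is
$$\hat\mu^{(v)}_b(t)=\frac1n\sum_{i=1}^n\hat X_{i,b}(t),\qquad \hat X_{i,b}(t)=\sum_jw_{ij}(t)Y_{ij}.$$

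Let $L=\log(1/b)$, $b_0=e^{-\sqrt L}$ and $\psi(x)=\max(-1,\min(x,1))$. The clipped estimator is
\begin{equation}\label{clip}
\tilde\mu^{(v)}_b(t)=\hat\mu^{(v)}_{b_0}(t)+\frac1{\sqrt n\,L}\sum_{i=1}^n\psi\left(\frac L{\sqrt n}\big(\hat X_{i,b}(t)-\hat X_{i,b_0}(t)\big)\right).
\end{equation}
It equals $\hat\mu_b^{(v)}(t)$ when no term is clipped, and its only tuning parameter is $b$. The idea of clipping at a level tied to the confidence level is taken from Catoni (2012).

\section{Asymptotic results}
\subsection{Assumptions}
Write $C^s$ for the H\"older space of order $s$ on $[0,1]$. For integer $s$, this means that the derivative of order $s-1$ is Lipschitz. We assume:
\begin{itemize}
\item (T1) $\Delta_{ij}\le1/N$ and $1-t_{iN_i}\le1/N$ for all $i,j$, where $N\to\infty$.
\item (E1) $\gamma(h)\sim c_Zh^{-\alpha}$ as $h\to\infty$, where $c_Z>0$, $\alpha=1-2d$ and $D:=q\alpha\in(0,1)$.
\item (E2) $\sup_tE\,G(Z(0),t)^2<\infty$, and $c_q$ is continuous and not identically zero.
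\item (M1) $\mu$ lies in a fixed bounded subset of $C^k$. It may depend on $n$.
\item (M2) $E\|X^\circ\|^2_{C^{v+\beta}}<\infty$ for some $\beta\in(0,1)$.
\item (B) $b\to0$, $Nb\to\infty$ and $nb^{2(k-v)}\to0$.
\end{itemize}
The next assumption is needed only for the converse statements.
\begin{itemize}
\item (T2) Either $T=O(N)$, or there is $c_0\in(0,1)$ such that $\Delta_{ij}\ge c_0/N$ for all $i,j$ and $\var(\sum_ha_hZ(h))\ge c_0\sum_ha_h^2$ for all finite sequences $(a_h)$.
\end{itemize}

\begin{remark}
Our $N$ is the $\beta_N$ of LH, and $N\le T$. The variance bound in (T2) holds if $Z$ has a spectral density bounded away from zero, as for fractional ARIMA$(0,d,0)$. Condition (M2) holds for finite expansions with $\phi_l\in C^{v+1}$, and the scores need not be Gaussian.
\end{remark}

\subsection{Bias and variance of $\hat\mu_b^{(v)}$}
Long memory and the finite number of observations contribute the variances
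$$\sigma^2=b^{-2v}(Tb)^{-D},\qquad \tau^2=b^{-2v}(Nb)^{-1}.$$
If $T=O(N)$, then $\tau=O(\sigma)$. In general either may dominate.

\begin{theorem}\label{th1}
Assume (T1), (E1), (E2), (M1), (M2) and (B). Uniformly in $t\in[0,1]$,
\begin{align*}
E\hat\mu^{(v)}_b(t)-\mu^{(v)}(t)&=O(b^{k-v}),\\
n\var\hat\mu^{(v)}_b(t)&=\var X^{\circ(v)}(t)+O(b^\beta+\sigma^2+\tau^2).
\end{align*}
\end{theorem}

\subsection{Weak convergence of $\hat\mu_b^{(v)}$}
Let $W$ be the centred Gaussian process with the covariance of $X^{\circ(v)}$. For a finite Karhunen--Lo\`eve expansion this is the limit in LH. We ask when
\begin{equation}\label{fclt}
\sqrt n\,\big(\hat\mu^{(v)}_b-\mu^{(v)}\big)\Rightarrow W\quad\text{in }C[0,1].
\end{equation}
The influence of a single error on the left side is measured by
$$y_{ij}=a_{ij}\epsilon_{ij},\qquad a_{ij}=\frac{\Delta_{ij}}{\sqrt n\,b^{v+1}}.$$
The side condition says that influential errors are rare in any one window:
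\begin{itemize}
\item (R) For some $\eta>0$ and all large $n$,
$$\sup_t\sum_{i,j:\,|t_{ij}-t|\le b}P(|y_{ij}|>b^\eta)\le b^\eta .$$
\end{itemize}
By Chebyshev's inequality the sum is $O(\tau^2b^{-2\eta})$. Hence (R) holds, with only two moments, whenever $\tau=O(b^\varepsilon)$ for some $\varepsilon>0$.

\begin{theorem}\label{th2}
Suppose that the assumptions of Theorem \ref{th1} and (R) hold. Then \eqref{fclt} holds if
\begin{itemize}
\item (C1) $(\sigma^2+\tau^2)\log(1/b)\to0$,
\item (C2) $\sigma^2(\log(1/b))^q/n\to0$,
\item (C3) $\sum_{i,j}P(|y_{ij}|>\delta)\to0$ for every $\delta>0$.
\end{itemize}
If (T2) holds, these three conditions are also necessary for \eqref{fclt}.
\end{theorem}

\begin{corollary}\label{cor1}
Suppose that the assumptions of Theorem \ref{th1} hold, without (R).
\begin{itemize}
\item[(i)] If $v\ge1$ and $T=O(N)$, then \eqref{fclt} is equivalent to (C1)--(C3). If also $D\le2v/(2v+1)$, then (C3) can be omitted.
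\item[(ii)] If (T2) holds, $\sup_tE|G(Z(0),t)|^r<\infty$ for all $r$, and $n\ge N^\varepsilon$ for some $\varepsilon>0$, then \eqref{fclt} is equivalent to (C1).
\end{itemize}
\end{corollary}

\begin{remark}\label{remLH}
Theorem 2 of LH assumes
$$\liminf b^{2(v+2)}N^2(Tb)^{-(2d+1)q}>0.$$
Since $N\le T$ and $Tb\to\infty$, this cannot hold for $q\ge2$. For $q=1$ it forces $\sigma^2+\tau^2=O(b^2)$. The same is true for every $q$ if the exponent $(2d+1)q$ is lowered to $2-D$. That bound implies (R) and (C1)--(C3). Condition (C1) replaces it by $\sigma^2+\tau^2=o(1/\log(1/b))$.
\end{remark}

\begin{remark}
LH use the weights $(-1)^vb^{-v-1}\Delta_{ij}K^{(v)}(x_{ij})$ for a kernel of order $(v,k)$, which are biased at the boundary. If $K^{(v)}$ is Lipschitz on $\mathbb R$, the sufficiency part of Theorem \ref{th2} holds for these weights on compact subintervals of $(0,1)$, provided $\sqrt n=o(Nb^{v+1})$. Indeed, they satisfy (W1) below, which is all that the bound on the noise uses. They also satisfy (W2) up to a Riemann sum error $O(1/(Nb^{v+1}))$. The proviso follows from (B) and the assumption $Nb^{k+1}\to\infty$ of LH.
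\end{remark}

\subsection{Weak convergence of $\tilde\mu_b^{(v)}$ and optimality}
Clipping removes (R), (C2) and (C3). It also removes the need for subordination.

\begin{theorem}\label{th3}
Assume (T1), (M1), (M2) and (B). Let the errors be centred, independent between series and independent of the curves, with
\begin{equation}\label{covb}
|\cov(\epsilon_{ij},\epsilon_{il})|\le C(1+|T_{ij}-T_{il}|)^{-D}
\end{equation}
for some $D\in(0,1)$. This is the case under (E1) and (E2). If (C1) holds, then
$$\sqrt n\,(\tilde\mu^{(v)}_b-\mu^{(v)})\Rightarrow W\quad\text{in }C[0,1].$$
For uncorrelated errors with bounded variances, $\tau^2\log(1/b)\to0$ suffices.
\end{theorem}

The last sentence weakens both the moment and the bandwidth assumptions of Berger and Holzmann (2025) in dimension one.

A bandwidth satisfying (B) and (C1) exists as soon as
\begin{equation}\label{thr}
\left(\frac{n^{(2v+D)/(2(k-v))}}{T^D}+\frac{n^{(2v+1)/(2(k-v))}}N\right)\log n\to0 .
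\end{equation}
One can take $b=\varepsilon_nn^{-1/(2(k-v))}$ with $\varepsilon_n\to0$ slowly enough. The next result shows that \eqref{thr} cannot be weakened.

\begin{theorem}\label{th4}
Let $G(z,t)=z$, so that $D=1-2d$, and assume (T1), (T2) and (E1). Suppose that \eqref{thr} fails. Then for every sequence of $C[0,1]$-valued estimators $\hat f_n$ there are trends $\mu_n$ with $\|\mu_n\|_{C^k}\le1$ under which $\sqrt n(\hat f_n-\mu_n^{(v)})$ is not tight in $C[0,1]$.
\end{theorem}

Every $D\in(0,1)$ is realised by Gaussian errors. Theorems \ref{th3} and \ref{th4} therefore give the following.

\begin{corollary}
Assume (T1), (M2) and $T=O(N)$. An estimator with $\sqrt n(\hat f_n-\mu^{(v)})\Rightarrow W$ for all trends satisfying (M1) and all errors as in Theorem \ref{th3} exists if and only if
$$n=o\left(\Big(\frac{N^D}{\log N}\Big)^{2(k-v)/(2v+D)}\right).$$
\end{corollary}

\begin{remark}
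Take $T=N$ and $q=1$. For the trend itself, LH need $n=o(N^{2kD/(2+D)})$, and this exponent tends to zero as $d\to1/2$. The exact range is $n=o(N^{2k}(\log N)^{-2k/D})$, so the memory affects only the power of the logarithm.

For the second derivative with $k=4$, the range grows from $o(N^{4D/(6+D)})$ to $o((N^D/\log N)^{4/(4+D)})$. For derivatives, the memory does change the power of $N$.
\end{remark}

\begin{remark}
Clipping can be indispensable. Let $v=0$, $t_{ij}=j/N$, $T=N$ and $P(|\epsilon_{ij}|>x)\asymp x^{-r}$ with $2<r<2+1/k$. Let $n\asymp N^{2k-\varepsilon}$ with $\varepsilon>0$ small. For every $b$ satisfying (B), condition (R) holds and (C3) fails, so \eqref{fclt} fails. But \eqref{thr} holds, and Theorem \ref{th3} applies.
\end{remark}

\section{Final Remarks}
We have determined when the trend of repeated long memory series, or one of its derivatives, can be estimated with the same limit law as from fully observed curves. The threshold is \eqref{thr}. It is reached by the clipped estimator under second moments, and by the linear estimator under the conditions of Corollary \ref{cor1}(ii).

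Two limitations should be noted. When (R) fails, the linear estimator is characterised only in the cases of Corollary \ref{cor1}. Also, Theorem \ref{th4} concerns Gaussian errors, and does not exclude that a particular non-Gaussian $G$ can be exploited by a nonlinear method. Data-driven bandwidths and covariance estimation in the enlarged range are left open.

\section{Appendix}
Throughout, $c$ and $C$ are positive constants that do not depend on $n,i,j,t$, and $n$ is large. Put $m=Tb$. The \emph{window} at $t$ is the set of indices with $|t_{ij}-t|\le b$. We take $\sup_t\|G(\cdot,t)\|_2\le1$, which affects only constants. We fix an interval $J\subset(0,1)$ on which $|c_q|\ge c$. By (B), $n\le b^{-C}$.

Let $\hat f(r)$ denote the Hermite coefficients of $f$. We use the following standard results.
\begin{itemize}
\item Mehler's formula: $Ef(Z)g(Z')=\sum_r\hat f(r)\hat g(r)\rho^r$ for jointly standard normal $Z,Z'$ with correlation $\rho$.
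\item Hypercontractivity (Janson 1997, Chapter 5): $(\sum_r\hat f(r)^2s^r)^{1/2}\le\|f\|_{1+s}$ for $0\le s\le1$. Also $\|f\|_p\le(p-1)^{r/2}\|f\|_2$ for polynomials of degree at most $r$ and $p\ge2$.
\item Pinelis (1994, Theorem 4.1): for independent centred $F_i$ and $p\ge2$,
\begin{equation}\label{pin}
\Big\|\sum F_i\Big\|_p\le C\Big(p\sum EF_i^2\Big)^{1/2}+Cp\,\big\|\max|F_i|\big\|_p ,
\end{equation}
with an absolute constant $C$.
\item Jain and Marcus (1975): a centred process on $[0,1]$ with a square integrable H\"older norm satisfies the central limit theorem in $C[0,1]$.
\end{itemize}

\subsection{Preliminaries and proof of Theorem \ref{th1}}
\begin{lemma}\label{lw}
Assume (T1), $b\to0$ and $Nb\to\infty$. Then:
\begin{itemize}
\item (W1) $g_{ij}(t)=0$ for $|t-t_{ij}|\ge b$, $|g_{ij}|\le C$, and $g_{ij}$ has Lipschitz constant $C/b$.
\item (W2) $\sum_jw_{ij}(t)P(t_{ij})=P^{(v)}(t)$ for polynomials $P$ of degree at most $k_0$.
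\item (W3) $\|g_{ij}\|_\infty\ge c$.
\end{itemize}
\end{lemma}
\begin{proof}
Uniformly in $i$ and $t$, $\Gamma_i(t)=\int_{-t/b}^{(1-t)/b}Kuu^\top+O(1/(Nb))$. The range of integration contains $[0,1]$ or $[-1,0]$, so $\Gamma_i(t)^{-1}$ is bounded. As $\Gamma_i$ has Lipschitz constant $C/b$, (W1) follows. The identity $\sum_jw_{ij}(t)u(x_{ij})=v!\,b^{-v}e_v$ gives (W2).

For (W3), suppose by symmetry that $t_{ij}\le1/2$. At $t=0$, $g_{ij}$ is within $o(1)$ of $v!K(x)e_v^\top\Gamma_+^{-1}u(x)$, where $x=t_{ij}/b$ and $\Gamma_+=\int_0^1Kuu^\top$. Let $p_r$ be the orthonormal polynomials for $K$ on $[0,1]$. Then $e_v^\top\Gamma_+^{-1}u(0)=\sum_{r=v}^{k_0}p_r^{(v)}(0)p_r(0)/v!$. All zeros of $p_r$ are positive, so every term has sign $(-1)^v$ and the sum is nonzero. This settles the case $t_{ij}\le\varepsilon b$, for a small fixed $\varepsilon$.

If $t_{ij}>\varepsilon b$, then $x_{ij}$ covers $[-1,-1+\varepsilon]$ as $t$ varies in $[b,1-b]$. For these $t$, $g_{ij}(t)$ is within $o(1)$ of $K(x_{ij})$ times a fixed nonzero polynomial in $x_{ij}$. This proves (W3).
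\end{proof}

Let $0<D'<1$ and let $(i,j)$ lie in a window. Summing over $(i,l)$ in that window,
\begin{equation}\label{gaps}
\begin{gathered}
\sum_l\Delta_{il}\le3b,\qquad\sum_{|t_{il}-t_{ij}|\le1/N}\Delta_{il}\le\frac3N,\\
\sum_{|t_{il}-t_{ij}|>1/N}\Delta_{il}|T_{il}-T_{ij}|^{-D'}\le Cbm^{-D'} .
\end{gathered}
\end{equation}
For the last bound, note that $|x-t_{ij}|\le2|t_{il}-t_{ij}|$ on $(t_{i,l-1},t_{il}]$ and compare with an integral. Consequently, variables $f_{ij}$ satisfying \eqref{covb} with exponent $D'$ have
\begin{equation}\label{var}
\var\sum_jw_{ij}(t)f_{ij}\le Cb^{-2v}m^{-D'}+C\tau^2 .
\end{equation}
By Mehler's formula, this applies with $D'=r\alpha$ to functions of $Z_i(T_{ij})$ with bounded $L^2$ norms and Hermite rank at least $r$, for $1\le r\le q$.

\begin{proof}[Proof of Theorem \ref{th1}]
By Taylor's formula, (W1) and (W2), for $s\in\{k,v+\beta\}$,
\begin{equation}\label{tay}
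\Big|\sum_jw_{ij}(t)f(t_{ij})-f^{(v)}(t)\Big|\le C\|f\|_{C^s}b^{s-v}.
\end{equation}
Apply this to $\mu$ and to $X_i^\circ$, and apply \eqref{var} to the errors.
\end{proof}

Write
$$S(t)=\sum_{i,j}g_{ij}(t)y_{ij},\qquad W_b(t)=n^{-1/2}\sum_{i,j}w_{ij}(t)X_i^\circ(t_{ij}).$$
A Lipschitz function $F$ satisfies $\|F\|_\infty^p\le\int|F|^p+p\int|F|^{p-1}|F'|$. Hence, for a random $F$ with $\|F(t)\|_p\le A$ and $\|bF'(t)\|_p\le A$ for almost all $t$,
\begin{equation}\label{sob}
E\|F\|_\infty^p\le(1+p/b)A^p .
\end{equation}
The functions $bg_{ij}'$ have the same support and size bounds as $g_{ij}$. All upper bounds on moments below therefore also hold for $b$ times the derivative. In particular,
\begin{equation}\label{crude}
E\|S\|_\infty^2\le C(\sigma^2+\tau^2)/b .
\end{equation}

\begin{lemma}\label{lc}
Under (T1), (M2) and (B), $W_{b'}\Rightarrow W$ for $b'\in\{b,b_0\}$. Under the assumptions of Theorem \ref{th1}, \eqref{fclt} holds if and only if $\|S\|_\infty\to0$ in probability.
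\end{lemma}
\begin{proof}
By the Jain--Marcus theorem, $n^{-1/2}\sum_iX_i^{\circ(v)}\Rightarrow W$. The difference from $W_{b'}$ is $n^{-1/2}\sum_iR_i$, with independent centred $R_i$. With $M_i=\|X_i^\circ\|_{C^{v+\beta}}$, \eqref{tay} and (W1) give
$$|R_i|\le CM_ib_0^\beta,\qquad|R_i(t)-R_i(s)|\le CM_ib^{-v-1}|t-s|^\beta .$$
By symmetrisation and Hoeffding's inequality, the expected maximum of the difference on a grid of mesh $b^A$ is $O(b_0^\beta\sqrt L)=o(1)$. The error between grid points has expectation $O(\sqrt n\,b^{A\beta-v-1})$, which is $o(1)$ for large $A$.

The left side of \eqref{fclt} is $W_b+S+o(1)$, with $W_b$ and $S$ independent. This gives the ``if'' part. Conversely, \eqref{fclt} makes $S$ tight. Any limit point $S_\infty$, taken independent of $W$, satisfies $W+S_\infty\overset d=W$. Gaussian characteristic functions do not vanish, so $S_\infty=0$.
\end{proof}

\subsection{A moment inequality}
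Part (i) below refines the diagram bounds of Taqqu (1977) and Bardet and Surgailis (2013). The resulting H\"older inequality also follows from Chen, Dafnis and Paouris (2015). For related $L^p$ bounds see Milesis and Zheng (2026). What we need from part (ii) is the explicit dependence on $p$, since $p$ will be of order $L$.

\begin{lemma}\label{lm}
Let $Z_j$ be finitely many jointly Gaussian $N(0,1)$ variables with correlations $\rho_{jl}$. Let the functions $f_j$ have moments of all orders.
\begin{itemize}
\item[(i)] If $s_j=\sum_{l\ne j}|\rho_{jl}|\le1$ for all $j$, then
$$\Big|E\prod_jf_j(Z_j)\Big|\le\prod_j\Big(\sum_r\hat f_j(r)^2s_j^r\Big)^{1/2}\le\prod_j\|f_j\|_{1+s_j}.$$
\item[(ii)] Let $p\ge2$ be even and $p|\rho_{jl}|\le s\le1$ for $j\ne l$. Suppose that each $f_j$ has Hermite rank at least $q\ge2$, that $\|f_j\|_2\le a_j$, and that $\|f_j^r\|_{1+s}\le a_j^2B^{r-2}$ for $2\le r\le p$. Put
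$$V^2=\sum_ja_j^2,\qquad\kappa^2=\Big(\sum_ja_j\Big)\max_j\sum_{l\ne j}a_l|\rho_{jl}|^q .$$
Then
$$\Big\|\sum_jf_j(Z_j)\Big\|_p\le e^2\big(\sqrt p\,V+p^{q/2}\kappa+pB\big).$$
\end{itemize}
\end{lemma}
\begin{proof}
(i) By density we may assume that the $f_j$ are polynomials. By the diagram formula, the left side is at most
$$\sum_{(r_{jl})}\prod_jF_j,\qquad F_j=|\hat f_j(r_j)|\Big(r_j!\prod_{l\ne j}\frac{|\rho_{jl}|^{r_{jl}}}{r_{jl}!}\Big)^{1/2}.$$
Here the sum is over integers $r_{jl}=r_{lj}\ge0$, $j\neq l$, and $r_j=\sum_{l\ne j}r_{jl}$. Each summation variable occurs in exactly two factors. Applying the Cauchy--Schwarz inequality in one variable after another bounds the sum by $\prod_j(\sum F_j^2)^{1/2}$. The multinomial theorem gives $\sum F_j^2=\sum_r\hat f_j(r)^2s_j^r$. The second inequality is hypercontractivity.

(ii) Expand
$$E\Big(\sum_jf_j\Big)^p=p!\sum_{\sum r_j=p}E\prod_j\frac{f_j^{r_j}}{r_j!},$$
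and let $I_1=\{j:r_j=1\}$ and $I_2=\{j:r_j\ge2\}$. By (i), applied to the variables in $I_1\cup I_2$, a term has modulus at most
$$\prod_{j\in I_2}\frac{a_j^2B^{r_j-2}}{r_j!}\prod_{j\in I_1}a_js_j^{q/2}.$$
Put $A_{jl}=|\rho_{jl}|^{q/2}1\{j\ne l\}$. By Jensen's inequality, $s_j^{q/2}\le p^{q/2-1}\sum_{l\in I_1\cup I_2}A_{jl}$. We claim that, for fixed $I_2$,
\begin{equation}\label{single}
\sum_{|I_1|=\nu}\ \prod_{j\in I_1}a_js_j^{q/2}\le\frac{(p^{q/2}\kappa)^\nu}{\nu!}.
\end{equation}

To see this, list $I_1$ as $j_1,\dots,j_\nu$ in all $\nu!$ orders and multiply out. Each of the $\nu$ positions chooses a target, which is another position or an element of $I_2$. There are at most $p^\nu$ such choices. Fix one, and sum over all $j_1,\dots,j_\nu$ without requiring them to be distinct.

A position that is the target of no remaining position can be summed out, at the cost $\max_l\sum_ja_jA_{jl}\le\kappa$. When no such position is left, the remaining ones form disjoint cycles of length at least two. The matrix $\mathbf A=(\sqrt{a_ja_l}A_{jl})$ has Hilbert--Schmidt norm at most $\kappa$, so a cycle of length $r$ contributes $\operatorname{tr}\mathbf A^r\le\kappa^r$. Each choice thus contributes at most $\kappa^\nu$, which proves \eqref{single}.

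For $0<\lambda\le1/B$ it follows that
$$\frac{\lambda^p}{p!}E\Big(\sum_jf_j\Big)^p\le e^{\lambda p^{q/2}\kappa}\prod_j\Big(1+\sum_{r\ge2}\frac{\lambda^ra_j^2B^{r-2}}{r!}\Big)\le e^{\lambda p^{q/2}\kappa+\lambda^2V^2}.$$
Take $\lambda=p/(\sqrt pV+p^{q/2}\kappa+pB)$. The exponent is then at most $2p$, and $p!\le p^p$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}: sufficiency}
Put $\theta=b^\eta$. H\"older's inequality gives, for any variable $\xi$,
\begin{equation}\label{nondeg}
\|\xi\|_2\le2,\ \ |E\xi H_q(Z(0))|\ge c\quad\Longrightarrow\quad P(|\xi|>c')\ge c' ,
\end{equation}
with $c'>0$ depending only on $c$ and $q$. Apply this to $\epsilon_{ij}$ with $t_{ij}\in J$. Then (R) forces $a_{ij}\le C\theta$. Since $\Delta_{ij}\ge1/T$,
\begin{equation}\label{nm}
\sqrt n\,m\ge c/\theta .
\end{equation}

In Steps 1--5 we assume (R), (C1) and (C2), but not (C3).

\medskip\noindent\emph{Step 1: very short gaps.}
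Fix $A$ with $(A-1)D\ge2v+2$. If some $\Delta_{ij}\le b^A$, then $T\ge b^{-A}$ and $\sigma^2\le b^2$. The proof of \eqref{crude}, restricted to such indices and with $b^A$ in place of $1/N$, shows that they contribute $O_P(b^{1/2})$ to $\|S\|_\infty$. By Chebyshev's inequality they contribute $O(b)$ to the sum in (C3). We discard them. At most $b^{-C}$ indices remain, and each has $a_{ij}\ge b^C$.

\medskip\noindent\emph{Step 2: truncation.}
Let $p$ be an even integer in $[L,L+2]$. Put
$$y'_{ij}=y_{ij}1\{|y_{ij}|\le\theta\},\qquad P_{ij}=P(|y_{ij}|>\theta),\qquad S^*=\sum g_{ij}(y_{ij}-y_{ij}').$$
Write $y_{ij}'=\pi_{ij}+f_{ij}$, where $\pi_{ij}$ is the projection on polynomials in $Z_i(T_{ij})$ of degree less than $\max(q,2)$.

For $r<q$, the $r$th Hermite coefficient of $y_{ij}'$ equals that of $y_{ij}'-y_{ij}$. Use the Cauchy--Schwarz inequality and split according to whether $|Z_i(T_{ij})|\le L$. The coefficient then has modulus at most $Ca_{ij}(L^qP_{ij}^{1/2}+e^{-cL^2})$. In a window, $\sum a_{ij}^2\le C\tau^2$ and $\sum P_{ij}\le\theta$. So these degrees contribute at most $L^C\tau(\theta^{1/2}+b^{-C}e^{-cL^2})=o(1)$ to $\|\sum g_{ij}(t)\pi_{ij}\|_p$.

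If $q=1$, there is also a linear term. It is Gaussian, and by \eqref{var} its $L^p$ norm is at most $C\sqrt p(\sigma+\tau)=o(1)$. Thus $\|\sum g_{ij}(t)\pi_{ij}\|_p\to0$ uniformly in $t$.

Let $s=1/L$ and $2\le r\le p$. Since $a_{ij}\ge b^C$,
$$\|(y_{ij}')^r\|_{1+s}\le\theta^{r-2}a_{ij}^{2/(1+s)}\le Ca_{ij}^2\theta^{r-2}.$$
Since $\|\pi_{ij}\|_2\le\min(a_{ij},\theta)$, hypercontractivity gives $\|\pi_{ij}^r\|_{1+s}\le(2r)^{qr/2}a_{ij}^2\theta^{r-2}$. Powers of $p$ are negligible against $\theta^{-1/2}$, so
$$\|f_{ij}\|_2\le a_{ij},\qquad\|f_{ij}^r\|_{1+s}\le Ca_{ij}^2B^{r-2},\qquad B=\theta^{1/2}.$$

\medskip\noindent\emph{Step 3: one series.}
Fix $t$ and let $F_i=\sum_jg_{ij}(t)f_{ij}$. We show that, for even $r\le p$,
\begin{equation}\label{one}
\|F_i\|_r\le\frac C{\sqrt n}\big(\sqrt r\,\tau+r^{q/2}\sigma\big)+L^C\Big(\frac{b^{-v}}{\sqrt{nm}}+B\Big).
\end{equation}
Let $M=\lceil L^{3/\alpha}\rceil$ and $\varepsilon=\sup_{h\ge M}|\gamma(h)|$. Then $p\varepsilon\le s$, so Lemma \ref{lm}(ii) applies to terms whose times are at least $M$ apart. For $q=1$ we apply it with rank two. The bound holds in the same form, because $r\kappa_2\le r\sqrt\varepsilon\,\kappa_1\le\sqrt r\,\kappa_1$, where the subscript denotes the exponent in $\kappa$. Such thinning is a standard device; see Bardet and Surgailis (2013, Remark 1).

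The indices with $T\Delta_{ij}\ge M$ form one such family. For it, \eqref{gaps} gives $V^2\le C\tau^2/n$ and $\kappa^2\le C(\sigma^2+\varepsilon^q\tau^2)/n$.

Split each other term into $T\Delta_{ij}$ equal pieces, labelled by the integers $h\in(T_{i,j-1},T_{ij}]$. Each piece satisfies the hypotheses of the lemma with $a_*=C/(\sqrt n\,b^vm)$ in place of $a_j$. The labels lie in an interval of length $3m$. Group them by their residue modulo $2M$. Two pieces $h\ne h'$ in one group have observation times at least $|h-h'|/2\ge M$ apart. In each group, $V\le Cb^{-v}(nm)^{-1/2}$. Moreover, either the group has at most one piece and $\kappa=0$, or
$$\kappa^2\le Ca_*^2\,\frac mM\sum_{1\le l\le3m/M}(lM)^{-D}\le\frac{C\sigma^2}{nM^2}.$$
Adding the bounds for the $2M+1$ families gives \eqref{one}.

\medskip\noindent\emph{Step 4: all series.}
Suppose first that $n\ge L^{C_1}$, with $C_1$ a sufficiently large constant. We have $n^{1/p}\le C$ and $b^{-v}m^{-1/2}\le\sigma$. Then \eqref{pin}, \eqref{var} and \eqref{one} give
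$$\Big\|\sum F_i\Big\|_p\le C\sqrt p\,(\sigma+\tau)+L^C(n^{-1/2}+B)\to0 .$$

Now suppose that $n<L^{C_1}$. By \eqref{nm}, $m\ge\theta^{-1/2}$. So \eqref{one} becomes
$$\|\sqrt nF_i\|_r\le C(\sqrt r\,\tau'+r^{q/2}\sigma),\qquad\tau'=\tau+\sigma+\theta^{1/4}.$$
Let $\zeta_i,\zeta_i'$ be independent standard normal variables and $\Xi_i=\zeta_i(\tau'+\sigma|\zeta_i'|^{q-1})$. Then $\|\sqrt nF_i\|_r\le C\|\Xi_i\|_r$ for even $r\le p$. Symmetrise the $F_i$ and expand the $p$th power, in which only even moments survive. This gives
$$\Big\|\sum F_i\Big\|_p\le\frac C{\sqrt n}\Big\|\sum\Xi_i\Big\|_p\le C\sqrt p\left(\tau'+\frac\sigma{\sqrt n}\Big\|\Big(\sum|\zeta_i'|^{2q-2}\Big)^{1/2}\Big\|_p\right).$$
The last norm is at most $C(\sqrt n+p^{(q-1)/2})$. For $q=1$ this is trivial. For $q\ge2$ it follows from Gaussian concentration of the $\ell^{2q-2}$ norm, which is $1$-Lipschitz. Hence $\|\sum F_i\|_p\le C(\sqrt p\,\tau'+\sigma p^{q/2}/\sqrt n)\to0$, by (C1) and (C2).

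All these bounds are uniform in $t$, and $(1+p/b)^{1/p}\le C$. So \eqref{sob} yields
\begin{equation}\label{red}
\|S-S^*\|_\infty\to0\quad\text{in probability.}
\end{equation}

\medskip\noindent\emph{Step 5: counting large errors.}
We claim that there is a constant $K_0$ such that, with probability tending to one,
\begin{equation}\label{count}
\text{every window has at most $K_0$ indices with $|y_{ij}|>\theta$.}
\end{equation}
Cover $[0,1]$ by $O(1/b)$ intervals of length $4b$, so that each window lies in one of them. Fix an integer $r\ge4/\eta$ and a small $s_0>0$. Choose $M_0$ with $r|\gamma(h)|\le s_0$ for $h\ge M_0$.

If an interval contains $rM_0$ such indices, then $r$ of them have times congruent modulo $M_0$. Their latent correlations are at most $s_0/r$ in modulus. By Lemma \ref{lm}(i), H\"older's inequality and (R), this has probability at most
$$\Big(\sum P_{ij}^{1/(1+s_0)}\Big)^r\le\big(Cb^{-Cs_0}\theta\big)^{r/(1+s_0)}\le\theta^{r/2}\le b^2,$$
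if $s_0$ is small enough. A union bound proves the claim with $K_0=rM_0$.

\medskip
On the event \eqref{count}, $\|S^*\|_\infty\le CK_0\max|y_{ij}|$. Under (C3) this tends to zero in probability. Together with \eqref{red} and Lemma \ref{lc}, this proves \eqref{fclt}.\qed

\subsection{Proof of Theorem \ref{th2}: necessity}
We first construct directions in which the law of the noise can be perturbed.

\begin{lemma}\label{ld}
Assume (T1), (E1), (E2), $b\to0$ and $Nb\to\infty$. There is a set $\mathcal Z\subset J$ of order $b^{-1/2}$ points, at mutual distances at least $b^{1/2}$, with the following properties. For $z\in\mathcal Z$ there are standard normal variables $U_{iz}$, linear in $Z_i$, and a smooth function $\rho_z$ with $\cov(U_{iz},Z_i(T_{ij}))=\rho_z(t_{ij})$, such that:
\begin{itemize}
\item[(i)] $|\cov(U_{iz},U_{iz'})|\le Cb^{\alpha/2}$ for $z\ne z'$.
\item[(ii)] For each $r\ge0$, $m^{\alpha/2}b^r\rho_z^{(r)}(z+bx)$ is uniformly bounded and converges locally uniformly to $\chi^{(r)}(x)$. Here $\chi$ is a fixed smooth function that is not a polynomial.
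\item[(iii)] For a constant $x_0$ and $t_z=z+x_0b$, the sums $\sum_jw_{ij}(t_z)c_q(t_{ij})\rho_z(t_{ij})^q$ have a common sign and modulus at least $c\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\mathcal Z\subset T^{-1}\mathbb Z$ in the middle third of $J$. Let $\varphi\ge0$ be smooth, nonzero and supported in $[0,1]$. Put
$$U_{iz}=\frac1\nu\sum_h\varphi\Big(\frac hm\Big)Z_i(Tz+h),\qquad\rho_z(t)=\frac1\nu\sum_h\gamma(h)\varphi\Big(\frac{t-z}b+\frac hm\Big),$$
where $\nu$ makes the variance one. By (E1), $\nu^2\sim cm^{2-\alpha}$, and (i) follows. The sum of $|\gamma|$ over at most $m+1$ consecutive integers is $O(m^{1-\alpha})$. This and Riemann approximation give (ii), with $\chi(x)=c\int\varphi(y)|x-y|^{-\alpha}dy$.

By (ii), continuity of $c_q$, Taylor's formula and (W2), the sum in (iii) equals
$$\sigma c_q(t_z)\Big[(\chi^q)^{(v)}(x_0)+O\Big(\sup_{|x-x_0|\le1}|(\chi^q)^{(v+1)}(x)|\Big)+o(1)\Big].$$
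The implied constant does not depend on $x_0$. For $x>1$, $\chi(x)^q=x^{-D}\Phi(1/x)$ with $\Phi$ analytic near zero and $\Phi(0)>0$. The first term therefore has exact order $x_0^{-D-v}$, and the second is $O(x_0^{-D-v-1})$. Take $x_0$ large.
\end{proof}

We use the second moment method for mixtures (see Ingster and Suslina 2003). Let $Q_z$, $z\in\mathcal Z$, have densities $\Lambda_z$ with
\begin{equation}\label{mix}
E\Lambda_z^2\le b^{-1/4},\qquad\max_{z\ne z'}E\Lambda_z\Lambda_{z'}\le1+o(1).
\end{equation}
The average of the $\Lambda_z$ then tends to one in $L^2$. Hence, for any events $\mathcal E_n$,
\begin{equation}\label{mix2}
\min_zQ_z(\mathcal E_n)\to1\quad\Longrightarrow\quad P(\mathcal E_n)\to1 .
\end{equation}
By Lemma \ref{ld}(i), condition \eqref{mix} holds for
\begin{equation}\label{shift}
\Lambda_z=\exp\Big(\vartheta\sum_{i\le n'}U_{iz}-n'\vartheta^2/2\Big),\qquad n'\vartheta^2\le L/4 .
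\end{equation}
This change of measure adds $\vartheta\rho_z(t_{ij})$ to $Z_i(T_{ij})$ for $i\le n'$.

Assume now (T2) and \eqref{fclt}. By Lemma \ref{lc}, $\|S\|_\infty\to0$ in probability. We pass to subsequences freely. Steps 6 and 7 do not use (R).

\medskip\noindent\emph{Step 6: under the second alternative of (T2), $\tau^2L\to0$.}
We can write $Z_i=Z_i'+\sqrt{c_0}\,\zeta_i$, where $\zeta_i$ is Gaussian white noise independent of $Z_i'$. Replace the $\zeta_i$ by independent copies to obtain errors $\bar\epsilon_{ij}$ and a process $\bar S$. Then $\|S-\bar S\|_\infty\to0$ in probability.

Given the $Z_i'$, the differences $\epsilon_{ij}-\bar\epsilon_{ij}$ are independent and symmetric. So we may treat their signs as independent fair signs, independent of their moduli. Also,
$$E(\epsilon_{ij}-\bar\epsilon_{ij})H_q(Z_i(T_{ij}))=c_q(t_{ij})\big(1-(1-c_0)^q\big).$$
Thus \eqref{nondeg} applies to these differences for $t_{ij}\in J$.

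Take of order $1/b$ disjoint windows in $J$. By (W2), $\sum_j\Delta_{ij}|g_{ij}(t)|\ge b$. Each window therefore contains at least $cnNb$ indices with $|g_{ij}(t)|\ge c$. For these, $a_{ij}\ge c\tau/\sqrt{nNb}$.

Put $\nu=\lceil c_1nNb\rceil$, with $c_1$ small. Call a window good if at least $\nu$ terms of $(S-\bar S)(t)$ have modulus at least $c\tau/\sqrt\nu$. A variable in $[0,1]$ with mean at least $c$ exceeds $c/2$ with probability at least $c/2$. Using this twice, we find that with probability at least $c$ there are at least $c/b$ good windows.

Condition on the moduli and use the blocking argument of Montgomery-Smith (1990). Divide the terms of a good window into $\nu'=\min(\nu,\lfloor L/7\rfloor)$ blocks, each with at least $\nu/(2\nu')$ large terms. By the Paley--Zygmund inequality and symmetry, each block sum exceeds $c\tau/\sqrt{\nu'}$ with probability at least $1/24$. The total thus exceeds $c\tau\sqrt{\nu'}$ with probability at least $24^{-\nu'}\ge b^{1/2}$.

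The windows are conditionally independent, so $P(\|S-\bar S\|_\infty\ge c\tau\sqrt{\nu'})\ge c$. Hence $\tau^2\nu'\to0$. As $\tau^2\nu\ge cn\to\infty$, we get $\tau^2L\to0$.

\medskip\noindent\emph{Step 7: $\sigma^2\min(n,L)\to0$.}
Choose a centred function $\psi_0$ with $|\psi_0|\le1$ and $\hat\psi_0(q)\ne0$. Put
$$\Lambda_z=\prod_i\big(1+\vartheta\psi_0(U_{iz})\big),\qquad\vartheta^2=\frac{\min(n,L)}{4n}.$$
Mehler's formula and Lemma \ref{ld}(i) give \eqref{mix}. Under $Q_z$ the series are independent, and the law of each has density at most $2$ with respect to its original law. So $S(t_z)$ has variance $O(\sigma^2+\tau^2)$. Further,
$$E\epsilon_{ij}\psi_0(U_{iz})=\hat\psi_0(q)c_q(t_{ij})\rho_z(t_{ij})^q+O(m^{-(q+1)\alpha/2}).$$
By Lemma \ref{ld}(iii), the mean of $S(t_z)$ under $Q_z$ has modulus at least $c\sigma\sqrt{\min(n,L)}$.

Suppose this quantity is bounded away from zero. We know that $\tau=O(\sigma)$ or $\tau\to0$, so the standard deviation is of smaller order than the mean. Chebyshev's inequality and \eqref{mix2} then give $P(\|S\|_\infty\ge c)\to1$, a contradiction. In particular, $\sigma\to0$ and $\tau\to0$.

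\medskip\noindent\emph{Step 8: (C1) and (C2).}
For $n>L^q$ both follow from Steps 6 and 7. Let $n\le L^q$, so that $m\ge\theta^{-1/2}$ by \eqref{nm}. Use \eqref{shift} with $n'\vartheta^2=L/4$, where $n'=n$ if $q=1$ and $n'=1$ if $q\ge2$. Suppose that
$$\sigma_*:=\sigma n'\vartheta^q/\sqrt n\ge c .$$
Then $m\le b^{-C}$. The shifts $\delta_{ij}=\vartheta\rho_z(t_{ij})$ are bounded by $\delta=C\vartheta m^{-\alpha/2}$, and $\delta L\to0$.

Under $Q_z$, an error with $i\le n'$ has the form $G(Z+\delta_{ij},t_{ij})$ with $Z$ standard normal. Replace it by
$$G_{ij}(Z)=G(Z+\delta_{ij},t_{ij})1\{|Z|\le L\}.$$
This changes $S(t_z)$ with probability $O(nme^{-L^2/2})=o(1)$. A change of variables gives $\|G_{ij}\|_2^2\le e^{\delta(L+\delta)}\le C$. For $0\le r\le q$,
$$\hat G_{ij}(r)=\sum_{l\ge0}c_{r+l}(t_{ij})\binom{r+l}r^{1/2}\frac{\delta_{ij}^l}{\sqrt{l!}}+O(e^{-cL^2})=O(\delta^{q-r}).$$
The series is obtained by differentiating $EG(Z+x,t)=\sum_lc_l(t)x^l/\sqrt{l!}$, and the error term accounts for the cut-off.

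The case $r=0$ and Lemma \ref{ld}(iii) show that the modified $S(t_z)$ has a mean of modulus at least $c\sigma_*$. Apply \eqref{var} separately to the degrees $1,\dots,q-1$ and to the remainder. The variance is then at most
$$C(\sigma^2+\tau^2)+C\frac{n'}n\sigma^2\sum_{r=1}^{q-1}\vartheta^{2(q-r)}=o(\sigma_*^2).$$
As in Step 7, this is a contradiction. Hence $\sigma_*\to0$.

For $q=1$ this says that $\sigma^2L\to0$, which implies (C2). For $q\ge2$ it is (C2), and then $\sigma^2L\le\sigma^2\min(n,L)+\sigma^2L^2/n\to0$. Finally, $\tau^2L\to0$, by Step 6 or because $\tau=O(\sigma)$.

\medskip\noindent\emph{Step 9: (C3).}
Steps 1--5 are now available. So \eqref{count} holds with probability tending to one, and $\|S^*\|_\infty\to0$ in probability. We must rule out cancellation between large errors.

The following comparison is in the spirit of Berman (1964). We have $\bar\gamma=\sup_{h\ge1}|\gamma(h)|<1$, since $|\gamma(h)|=1$ would propagate to all multiples of $h$. Put $\omega=1/(1+\bar\gamma)-1/2>0$. Consider two events of the form $\{|y_{ij}|>\delta\}$, $\delta\ge\theta$, in one series at lag $h$. Their probabilities $p_1,p_2$ are at most $\theta$. By Lemma \ref{lm}(i), their joint probability is at most
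\begin{equation}\label{pair}
(p_1p_2)^{1/(1+|\gamma(h)|)}\le Cp_1p_2+\theta^\omega h^{-2}(p_1+p_2).
\end{equation}
Indeed, if $p_1p_2\ge h^{-4/\omega}$, use that $\gamma(h)\log h$ is bounded. Otherwise, bound the left side by $(p_1p_2)^{1/2+\omega}$.

Let $\mathcal N(\delta)$ count the indices with $|y_{ij}|>\delta$, and let $\Pi(\delta)=E\mathcal N(\delta)$. By \eqref{pair},
$$E\mathcal N(\delta)^2\le C\big(\Pi(\delta)+\Pi(\delta)^2\big).$$
By \eqref{pair} and (R), the expected number of pairs of such indices within distance $2b$ is at most $C\theta^\omega\Pi(\delta)$.

Suppose that $\Pi(\delta_0)\ge c$ for some $\delta_0>0$. Fix a small $\varepsilon\in(0,1)$. Since $\Pi\le b^{-C}$, there is a bounded integer $r=r_n\ge0$ such that $\delta=\varepsilon^r\delta_0$ satisfies $\Pi(\varepsilon\delta)\le\theta^{-\omega/2}\Pi(\delta)$. Let $\mathcal N'$ count the indices with $|y_{ij}|>\delta$ for which no other index within distance $2b$ has $|y|>\varepsilon\delta$. Then $E\mathcal N'\ge(1-C\theta^{\omega/2})\Pi(\delta)$, so
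$$P(\mathcal N'>0)\ge\frac{(E\mathcal N')^2}{E\mathcal N(\delta)^2}\ge c .$$
On this event and \eqref{count}, take such an index and use (W3) to choose $t$ with $|g_{ij}(t)|\ge c$. Then $|S^*(t)|\ge c\delta-CK_0\varepsilon\delta\ge c\delta/2$, if $\varepsilon$ was chosen small enough. This contradiction proves (C3).\qed

\begin{proof}[Proof of Corollary \ref{cor1}]
In both parts, $\sigma+\tau\to0$ follows from (C1). It also follows from \eqref{fclt}, by Steps 6 and 7. So we may assume it.

(i) We have $m\ge b^{-2v/D}$, and hence $\tau^2\le C\sigma^2m^{D-1}=o(b^{2v(1-D)/D})$. This gives (R). If $D\le2v/(2v+1)$, then $\sum a_{ij}^2\le\tau^2/b\to0$, which gives (C3).

(ii) We have $a_{ij}\le\tau/\sqrt{nNb}\le n^{-1/2}$, and $n\ge N^\varepsilon\ge b^{-\varepsilon}$. For large $r$ it follows that $\sum E|y_{ij}|^r\le Cn^{1-r/2}\tau^2/b=o(b)$. This gives (R) and (C3). Finally, (C1) implies (C2), because $L^{q-1}=o(n)$.
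\end{proof}

\subsection{Proof of Theorem \ref{th3}}
Put $\xi_i(t)=Ln^{-1/2}(\hat X_{i,b}(t)-\hat X_{i,b_0}(t))$. By \eqref{clip},
$$\sqrt n(\tilde\mu_b^{(v)}-\mu^{(v)})=\sqrt n\big(\hat\mu^{(v)}_{b_0}-E\hat\mu^{(v)}_{b_0}\big)+\sqrt n\big(E\hat\mu_b^{(v)}-\mu^{(v)}\big)+F,$$
where $F=L^{-1}\sum_i(\psi(\xi_i)-E\xi_i)$. The second term tends to zero uniformly, by \eqref{tay} and (B). By \eqref{crude} at bandwidth $b_0$, the noise in the first term has mean squared supremum at most
$$Cb_0^{-2v-2}N^{-D}\le Ce^{(2v+2)\sqrt L}\,b^D\to0 .$$
So the first term converges to $W$, by Lemma \ref{lc}.

It remains to show that $\|F\|_\infty\to0$ in probability. Both $\sigma$ and $\tau$ decrease with the bandwidth. Therefore \eqref{var}, \eqref{tay} and (C1) give, uniformly in $t$,
$$\sum_iE\xi_i(t)^2\le CL^2\big(\sigma^2+\tau^2+b_0^{2\beta}+b_0^{2(k-v)}\big)=o(L).$$
For each real $\lambda$ there is $C_\lambda$ with $e^{\lambda\psi(x)}\le1+\lambda x+C_\lambda x^2$ for all $x$. By independence,
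$$Ee^{\lambda LF(t)}\le\exp\Big(C_\lambda\sum_iE\xi_i(t)^2\Big)=e^{o(L)}.$$
Thus $P(|F(t)|>\delta)\le2b^{\lambda\delta-o(1)}$ for all fixed $\lambda,\delta>0$.

By (W1), $F$ has a Lipschitz constant with expectation at most $C\sqrt n\,b^{-v-2}\le b^{-C}$. Take a grid of mesh $b^A$ with $A$ large, and then take $\lambda>(A+1)/\delta$. A union bound completes the proof. For uncorrelated errors, the first term on the right of \eqref{var} is absent.\qed

\subsection{Proof of Theorem \ref{th4}}
Let $b=\max(n^{-1/(2(k-v))},N^{-1}\log N)$. Then $b\to0$, $Nb\to\infty$ and $n^{-1/2}\le b^{k-v}$. Since \eqref{thr} fails, $(\sigma^2+\tau^2)L\ge c$ along a subsequence. (When the second term attains the maximum, $\tau^2L\ge L/\log N\to1$.) Along a further subsequence, one of two cases occurs. Let $\varepsilon>0$ be a small constant, and let $P$ correspond to $\mu=0$.

\emph{Case 1: $\sigma^2L\ge c$.} Take $\mu_z=\vartheta\rho_z$ with $\vartheta=\varepsilon/(\sigma\sqrt n)$, where $\rho_z$ is from Lemma \ref{ld}. Then $n\vartheta^2\le L/4$. The data with trend $\mu_z$ are distributed as the data with trend zero under the measure \eqref{shift} with $n'=n$.

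\emph{Case 2: $\tau^2L\ge c$, and the second alternative of (T2) holds.} Take $\mu_z(t)=\varepsilon n^{-1/2}b^v\varphi((t-z)/b)$. Realise this trend by shifting the white noise $\zeta_i$ of Step 6. The supports of the $\mu_z$ are disjoint, so $E\Lambda_z\Lambda_{z'}=1$ for $z\ne z'$. A window contains $O(Nb)$ points of each series, so
$$\log E\Lambda_z^2=c_0^{-1}\sum_{i,j}\mu_z(t_{ij})^2\le C\varepsilon^2/\tau^2\le L/4 .$$

In both cases \eqref{mix} holds. Moreover, $\|\mu_z^{(r)}\|_\infty\le C\varepsilon b^{k-r}$ for $r\le k_0+1$, so $\|\mu_z\|_{C^k}\le1$ for small $\varepsilon$. The function $x\mapsto\sqrt n\,\mu_z^{(v)}(z+bx)$ converges to $\varepsilon\chi^{(v)}$ or equals $\varepsilon\varphi^{(v)}$, and neither is constant. Hence there are constants $C_2,c_2>0$ with $\Omega(\sqrt n\,\mu_z^{(v)})\ge2c_2$ for all $z$, where
$$\Omega(f)=\sup_{|s-t|\le C_2b}|f(s)-f(t)| .$$

Suppose that $\sqrt n(\hat f_n-\mu_n^{(v)})$ is tight for every sequence $\mu_n$ in the unit ball of $C^k$. Along a tight sequence, $\Omega$ tends to zero in probability. Let $\mathcal E_n=\{\Omega(\sqrt n\hat f_n)>c_2\}$. Taking $\mu_n=0$ gives $P(\mathcal E_n)\to0$. Taking $\mu_n=\mu_z$, with $z$ minimising $Q_z(\mathcal E_n)$, gives $\min_zQ_z(\mathcal E_n)\to1$. This contradicts \eqref{mix2}.\qed

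\end{document}
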